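# Dimension-free Deviation Bounds for Gaussian Mixtures and the Sixth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ Gaussians in $\mathbb R^d$, with full covariance matrices kept above a variance floor, is fit to $m$ points. Must the gap between its sample and population log likelihoods grow with $d$? It is shown here that it need not. Over all mixtures beating a reference score, and for distributions with $p>2$ moments, the gap decays as $m^{-\min\{1/2,\,(p-2)/(p+2)\}}$, with no dependence on $d$ and no ceiling on the covariances. The exponent is optimal, and it is also the minimax exponent for excess log loss over all estimators. A dimension-free rate of $m^{-1/2}$ therefore takes exactly six moments, whereas four suffice if the components share a covariance. More generally, the worst-case gap is determined jointly in $m$, $d$, $k$ and the scale of the data, up to a factor of order $\ln k$, once the dimension and the scale exceed a multiple of $\ln k$.

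## 1 Introduction

Let $f_\theta$ be the density of a mixture of $k$ Gaussians whose covariances satisfy $\Sigma_i\succeq\sigma I$, and let $x_1,\dots,x_m$ be drawn from a distribution $\rho$ on $\mathbb R^d$. How large can
$$\left|\frac1m\sum_{j=1}^m\ln f_\theta(x_j)-\int\ln f_\theta(x)\,d\rho(x)\right|\tag{1.1}$$
be when $\theta$ is chosen after seeing the sample?

Telgarsky and Dasgupta [1] bound (1.1) under moment assumptions, by restricting attention to mixtures that beat a reference score. Their rate is $m^{-1/2+3/p}$ up to logarithms. It requires $p\geq8$ moments and a ceiling on the covariances, and its constant is polynomial in $d$.

Dependence on $d$ looks unavoidable, even for one Gaussian and bounded data. Let $\rho$ be uniform on the standard basis of $\mathbb R^d$ with $d\geq2m$. Give a centered Gaussian variance 2 along the sampled coordinates and variance 1 elsewhere. Then (1.1) is at least $1/8$, whatever $m$ is. However, this Gaussian has a large determinant, and hence a poor score.

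The question here is whether the reference score, which in [1] serves to locate a mean, also removes the dimension.

### 1.1 Contribution

It does, at the price of two extra moments. Let $s$ be the squared scale of the data in units of the floor $\sigma$ (Definition 2.2). Logarithms of $k$ are omitted in this summary.

- With $p>2$ moments, (1.1) is uniformly of order at most
$$s\,(ks/m)^{\min\{1/2,\ (p-2)/(p+2)\}}$$
in every dimension (Corollary 3.1). This covers every iterate of EM with a variance floor, from any initialization.
- The worst-case deviation is also determined for each $d$ (Theorems 3.2 and 5.1). For $4\le p\le6$ and large $m$, the coefficient of $m^{-1/2}$ grows as $d^{(6-p)/4}$.
- In high dimension, no estimator has a smaller worst-case excess log loss than the displayed rate (Theorem 5.2). Maximum likelihood is thus minimax optimal, and robust procedures cannot save the two extra moments.

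The mechanism is as follows, with $\sigma=1$ and centered data. A good mixture has cost $O(s+\|x\|^2)$ at every point $x$. A component whose log determinant is much larger than this has almost no influence at $x$. But the log determinant dominates $\|I-\Sigma^{-1}\|_F^2$. Seen from $x$, the relevant precision matrices therefore lie in a Frobenius ball of radius about $\sqrt{s+\|x\|^2}$. They act on $xx^\top$, which has norm $\|x\|^2$. The product is cubic in $\|x\|$, and its square calls for a sixth moment.

The same calculation suggests the lower bound. Place outliers in orthogonal directions at squared distance $u$. Doubling a component's variance along one of them costs $\ln2$ and saves $u/2$, so a spare component can memorize about $u$ outliers. The moment assumption allows $mu^{-p/2}$ of them in the sample. Equating these counts, the total saving $u^2/m$ is $m^{-(p-2)/(p+2)}$.

Section 2 fixes notation, and Section 3 gives the upper bounds. Section 4 treats constrained covariances, and Section 5 gives the lower bounds. Proofs are in the appendices.

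### 1.2 Related Work

The setting, and the use of a reference score to obtain a single dominating function (an *outer bracket*), come from [1], which builds on Pollard [2]. Bachem et al. [3] improved the $k$-means rate of [1] to $m^{-1/2}$ under four moments. Their general theorem is stated in terms of pseudo-dimension, which grows with $d$. The coreset bounds for Gaussian mixtures of Lucic et al. [4] also depend on $d$. Feldman, Kfir and Wu [5] handle coresets for covariances of any shape by a reduction to projective clustering.

Dimension-free bounds are known for $k$-means, with bounded data [6] and with heavy tails [7]. The closest results concern projective clustering. For bounded data and $k$ subspaces of dimension $j$, Fefferman, Mitter and Narayanan [8] obtain the rate $\sqrt{kj/m}$ up to logarithms, and Bucarelli et al. [9] prove a matching lower bound. The lifting $x\mapsto xx^\top$ with a Frobenius norm bound is standard there and in kernel PCA [10]. In those problems the rank $j$ is prescribed. Here no rank is prescribed, and its effective substitute grows with $\|x\|$, which is what changes the exponent.

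Learning an arbitrary Gaussian mixture in total variation takes about $kd^2$ samples at constant accuracy [11]. There is no conflict, since a correctly specified model has $s\geq d$. The dimension-free bounds matter when $s\ll d$, as for data with a decaying spectrum and a regularized fit.

Several tools are borrowed. The first part of Lemma 3.3 extends an inequality of Jiang and Zhang [12] for location mixtures, and a related inequality appears in [4]. The chaining step plays the role of the vector contraction inequalities of [13, 14]. It uses Talagrand's bound for uniformly convex sets [16, 17] to avoid logarithms of $m$. The minimax bound uses Assouad's method with paired atoms, as in [15].

## 2 Notation

The empirical measure of $m$ independent draws from $\rho$ is $\hat\rho$, and $\nu$ denotes either $\rho$ or $\hat\rho$. Write $\operatorname{Var}(\nu)=\mathbb E_\nu\|X-\mathbb E_\nu X\|^2$, with the Euclidean norm. The constants $C,c>0$ are universal, and $C_p$ depends only on $p$. Set
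$$\kappa:=k\ln^2(ek).$$

**Definition 2.1.** Given a floor $\sigma>0$, let $\mathcal G$ consist of all mixture parameters $\theta=(\alpha_i,\mu_i,\Sigma_i)_{i=1}^k$ with $\Sigma_i\succeq\sigma I$. Their densities are at most $f_{\max}:=(2\pi\sigma)^{-d/2}$. The *deficit* of $\theta$ at $x$ is
$$\psi_\theta(x):=2\ln\frac{f_{\max}}{f_\theta(x)}\geq0.$$

Weights are taken to be positive; smaller mixtures are represented by splitting a component. Deviations of $\psi_\theta$ are twice those in (1.1).

**Definition 2.2.** The distribution $\rho$ has *order-$p$ scale $s$* if
$$\left(\mathbb E_\rho\|X-\mathbb E_\rho X\|^p\right)^{2/p}\le s\sigma\qquad\text{and}\qquad s\geq\ln(ek).$$

**Definition 2.3.** The mixtures beating the reference score, and their uniform deviation, are
$$\mathcal S(\nu):=\left\{\theta\in\mathcal G:\ \mathbb E_\nu\psi_\theta\le2s+2\operatorname{Var}(\nu)/\sigma\right\},\qquad
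\Delta:=\sup_{\theta\in\mathcal S(\rho)\cup\mathcal S(\hat\rho)}\left|\mathbb E_{\hat\rho}\psi_\theta-\mathbb E_\rho\psi_\theta\right|.$$
For $\mathcal F\subseteq\mathcal G$, the same supremum restricted to $\mathcal F$ is $\Delta(\mathcal F)$.

This includes the setting of [1]. For moment bound $M$ and log likelihood at least $c_0$, take $s=\max\{M^{2/p}/\sigma,\ \ln f_{\max}-c_0,\ \ln(ek)\}$.

The score is easy to beat. The Gaussian $N(\mathbb E_\nu X,\sigma I)$ has mean deficit $\operatorname{Var}(\nu)/\sigma$. Moreover, the output of any M-step of EM lies in $\mathcal S(\hat\rho)$, whether the floor is imposed by clipping eigenvalues or by adding $\sigma I$ (Appendix B.1).

Lastly, define the rate function
$$\Phi_p(a,b):=\begin{cases}
\min\left\{1,\ a^{\frac{p-2}{p+2}},\ b^{\frac{p-2}{p}}\right\},&2<p\le4,\\[3pt]
\min\left\{1,\ a^{\frac{p-2}{p+2}},\ b^{\frac12},\ a^{\frac{p-4}4}b^{\frac{6-p}4}\right\},&4<p<6,\\[3pt]
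\min\left\{1,\ a^{\frac12},\ b^{\frac12}\right\},&p\geq6.
\end{cases}$$

## 3 Controlling Gaussian Mixtures without the Dimension

The dimension-free statement comes first.

**Corollary 3.1.** Let $\rho$ have order-$p$ scale $s$, where $p>2$. For all $k,d,m\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\Delta\le C_p\,\delta^{-2/p}\,s\left(\frac{\kappa s}m\right)^{\min\left\{\frac12,\ \frac{p-2}{p+2}\right\}}.$$

It follows by Markov's inequality from the next bound, which also takes advantage of a small dimension.

**Theorem 3.2.** Under the same assumptions,
$$\left(\mathbb E\Delta^{p/2}\right)^{2/p}\le C_p\,s\,\Phi_p\!\left(\frac{\kappa s}m,\frac{\kappa d}m\right).$$

### 3.1 From an Outer Bracket to a Frobenius Bound

Translating and rescaling leave deficits unchanged. For the upper bounds, assume therefore that $\sigma=1$ and $\mathbb E_\rho X=0$. Put $t(x):=s+\|x\|^2$, and for $r\geq1$ define
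$$\mathcal A_r:=\left\{\theta\in\mathcal G:\ \psi_\theta(0)\le15s,\ \ \max_i\|I-\Sigma_i^{-1}\|_F^2\le r\right\},\qquad
Z_r:=\sup_{\theta\in\mathcal A_r}\left|\mathbb E_{\hat\rho}\psi_\theta-\mathbb E_\rho\psi_\theta\right|.$$
The second constraint is vacuous when $r=d$. The first lemma replaces the random class of Definition 2.3 by this fixed one.

**Lemma 3.3.**

1. For every $\theta\in\mathcal G$, the function $\sqrt{\psi_\theta}$ is 1-Lipschitz. In particular, $0\le\psi_\theta\le16t$ for $\theta\in\mathcal A_r$.
2. If every $\theta\in\mathcal F$ with $\psi_\theta(0)\le15s$ lies in $\mathcal A_r$, then $\Delta(\mathcal F)\le28Z_r$ for every sample. In particular, $\Delta\le28Z_d$.

The second lemma is the main estimate. In it, the dimension at the point $x$ has been replaced by $\min\{t(x),r\}$.

**Lemma 3.4.** For every $T\in[0,\infty]$, writing $t=t(X)$,
$$\mathbb EZ_r\le C\sqrt{\frac\kappa m\,\mathbb E_\rho\!\left[t^2\min\{t,r\}\,\mathbf 1[t\le T]\right]}+32\,\mathbb E_\rho\!\left[t\,\mathbf 1[t>T]\right].$$

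Its proof has three steps.

1. Each component is described by its cost $R^2$ at the origin, a vector in the Euclidean unit ball, and a matrix in the Frobenius unit ball. The scalar $R$ carries all of the unboundedness.
2. The bracket $\psi_\theta\le16t$ damps the influence of a component at $x$ by a factor $e^{-R/\sqrt{t(x)}}$. This turns every occurrence of $R$ in a Lipschitz constant into $\sqrt{t(x)}$.
3. What remains is a monotone family with one parameter and two linear families over unit balls. Chaining controls all three without reference to $d$.

## 4 Interlude: Four Moments via Constrained Covariances

The sixth moment enters because a component may inflate many directions while another component looks after the bulk of the data. If the components share a covariance, or can inflate only a few directions, then four moments suffice.

**Proposition 4.1.** Let $\rho$ have order-$p$ scale $s$, where $p>2$. Let $\mathcal F$ and $r$ be one of the following.

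1. $\mathcal F$ consists of the mixtures with $\Sigma_1=\dots=\Sigma_k$, and $r=15s$.
2. $\mathcal F$ consists of the mixtures in which each $\Sigma_i-\sigma I$ has rank at most $r$, where $r\geq1$.

Then in every dimension,
$$\left(\mathbb E\Delta(\mathcal F)^{p/2}\right)^{2/p}\le C_p\,s\left(\frac{\kappa r}m\right)^{\min\left\{\frac12,\ \frac{p-2}p\right\}}.$$

The first case includes a single Gaussian with an arbitrary covariance above the floor. This is why the next section assumes $k\geq2$.

## 5 Lower Bounds

Every regime of Theorem 3.2 is attained.

**Theorem 5.1.** Let $p>2$, $k\geq2$, $m\geq1$, and $\min\{s,d\}\geq1280\ln(ek)$. There is a finitely supported $\rho$ on $\mathbb R^d$ with order-$p$ scale $s$ such that
$$\mathbb E\Delta(\mathcal F)\geq c\,s\,\Phi_p\!\left(\frac{ks}m,\frac{kd}m\right),$$
where $\mathcal F$ consists of the mixtures with equal weights and diagonal covariances between $\sigma I$ and $2\sigma I$.

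Each term of $\Phi_p$ has total degree at most $1/2$. Theorems 3.2 and 5.1 thus differ by a factor of at most $C_p\ln(ek)$, a gap which is not closed here. The form of $\mathcal F$ shows that the spectral ceiling of [1], if it is at least twice the floor, does not improve the rate.

Large uniform deviations do not by themselves prevent a careful estimator from doing well. The last result rules this out.

**Theorem 5.2.** Let $p>2$, $k\geq2$, $s\geq10^5p\ln(ek)$, and $d\geq2\max\{ks,m\}$. For every estimator $\hat\theta$ with values in $\mathcal G$, possibly randomized, there is a $\rho$ with order-$p$ scale $s$ such that
$$\mathbb E\left[\mathbb E_\rho\psi_{\hat\theta}\right]-\inf_{\theta\in\mathcal G}\mathbb E_\rho\psi_\theta\ \geq\ c\,s\,\min\left\{1,\frac{ks}m\right\}^{\min\left\{\frac12,\ \frac{p-2}{p+2}\right\}}.$$

Conversely, suppose $\hat\theta$ minimizes the sample deficit to within $\eta\le s$. Then $\hat\theta\in\mathcal S(\hat\rho)$, and its excess deficit is at most $2\Delta+\eta$. By Theorem 3.2, maximum likelihood attains the rate of Theorem 5.2 up to the factor $C_p\ln(ek)$.

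The proof of Theorem 5.2 does not need to identify the best mixture. On a symmetric configuration of outliers, it shows that every nearly optimal mixture must favor some outliers over others. The sample cannot reliably tell which ones deserve to be favored.

## A Chaining Bounds

For a pseudometric space $(K,D)$, let $N(K,D,\epsilon)$ be its covering number and $\gamma_2(K,D)$ Talagrand's functional. Up to universal constants, $\gamma_2$ does not increase on passing to subsets or 1-Lipschitz images. It is likewise subadditive over a product of three spaces carrying the sum of their metrics. Four published facts are used.

**(F1)** Generic chaining [16, Chapter 2]. For $K\subseteq\mathbb R^n$, $z^0\in K$, and independent uniform signs $\xi_j$,
$$\mathbb E\sup_{z\in K}\Big|\sum_j\xi_j(z_j-z_j^0)\Big|\le C\gamma_2(K,\ell_2).$$
In any pseudometric space, $\gamma_2(K,D)\le C\int_0^\infty\sqrt{\ln N(K,D,\epsilon)}\,d\epsilon$.

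**(F2)** The bound for 2-convex sets [16, §4.1], [17, §§1 and 4]. If $\mathbb B$ is the unit ball of a Euclidean space and $D$ is any norm on that space, then
$$\gamma_2(\mathbb B,D)^2\le C\sum_{n\geq0}2^ne_n^2\le C\int_0^\infty\epsilon\ln N(\mathbb B,D,\epsilon)\,d\epsilon.$$
Here $e_n$ is the infimal radius of a cover by fewer than $2^{2^n}$ balls. The second inequality follows from $\sum_{n:e_n>\epsilon}2^n\le2\log_2N(\mathbb B,D,\epsilon)$.

**(F3)** The dual Sudakov inequality [18, §3.3]. In the setting of (F2), with $G$ a standard Gaussian vector, $\ln N(\mathbb B,D,\epsilon)\le C(\mathbb ED(G))^2/\epsilon^2$.

**(F4)** The Hoffmann-Jørgensen inequality [18, Theorem 6.20]. For independent centered random vectors $Y_j$ in a Banach space and $q>1$,
$$\Big(\mathbb E\Big\|\sum_jY_j\Big\|^q\Big)^{1/q}\le C_q\Big(\mathbb E\Big\|\sum_jY_j\Big\|+\big(\mathbb E\max_j\|Y_j\|^q\big)^{1/q}\Big).$$

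The next two lemmas handle linear and monotone families respectively.

**Lemma A.1.** Let $y_1,\dots,y_n$ lie in a Euclidean space $E$, with $\sum_j\|y_j\|^2\le S^2$. For $\mathbf u=(u_1,\dots,u_k)\in E^k$, put $D(\mathbf u)^2:=\sum_j\max_i\langle u_i,y_j\rangle^2$. Then
$$\gamma_2\left(\{\mathbf u:\max_i\|u_i\|\le1\},D\right)\le C\sqrt\kappa\,S.$$

*Proof.* By projection, assume the $y_j$ span $E$, so that $D$ is a norm. The set lies in $\sqrt k\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball of $E^k$. It suffices to show $\gamma_2(\mathbb B,D)\le C\ln(ek)S$.

Let $\Gamma:=\sum_jy_jy_j^\top$. Its eigenvalues $\lambda$ sum to at most $S^2$, and $D(\mathbf u)^2\le\sum_iu_i^\top\Gamma u_i$. Fix $\epsilon>0$ and split $E$ into three spectral subspaces. The unit ball of the $k$-th power of each is covered at radius $\epsilon$ as follows.

- Where $\sqrt\lambda\le\epsilon$, one ball suffices.
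- Where $\epsilon<\sqrt\lambda\le k\epsilon$, a standard Gaussian vector has $\mathbb ED(G)^2\le C\ln(ek)\sum\lambda$, the sum running over this range. By (F3), the log covering number is at most $C\ln(ek)\sum\lambda/\epsilon^2$.
- Where $\sqrt\lambda>k\epsilon$, it suffices to cover, in Euclidean norm, an ellipsoid whose semiaxes $\sqrt\lambda>\epsilon$ each occur $k$ times. Comparing volumes bounds the log covering number by $k\sum\ln(3\sqrt\lambda/\epsilon)$.

Sums of centers give a cover of $\mathbb B$ at radius $3\epsilon$. Integrating one eigenvalue at a time,
$$\int_0^\infty\epsilon\ln N(\mathbb B,D,3\epsilon)\,d\epsilon\le\sum_\lambda\left(C\ln(ek)\,\lambda\ln k+\frac{\lambda}{2k}\Big(\ln(3k)+\frac12\Big)\right)\le C\ln^2(ek)S^2.$$
Now apply (F2). ∎

**Lemma A.2.** Let $\tau_j:[0,\infty)\to[0,W_j]$ be nondecreasing, with $\sum_jW_j^2\le S^2$. On $[0,\infty)^k$, put $D(R,R')^2:=\sum_j\max_i(\tau_j(R_i)-\tau_j(R_i'))^2$. Then $\gamma_2([0,\infty)^k,D)\le C\sqrt\kappa\,S$.

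*Proof.* Let $U:=\sum_j\tau_j^2$, which takes values in $[0,S^2]$. Since the $\tau_j$ are nonnegative and all nondecreasing,
$$D(R,R')^2\le\sum_i|U(R_i)-U(R'_i)|.$$
Cutting $[0,S^2]$ into intervals of length $\epsilon^2/k$ bounds the covering number by $(1+kS^2/\epsilon^2)^k$. The diameter is at most $S$, so the entropy integral in (F1) is at most $CS\sqrt{k\ln(ek)}$. ∎

## B Deferred Material from Section 3

Take $\sigma=1$. For the components of $\theta\in\mathcal G$, define
$$g_i(x):=\ln\det\Sigma_i+(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i),\qquad v_i:=\Sigma_i^{-1}\mu_i,\qquad A_i:=I-\Sigma_i^{-1}.$$
Then $\psi_\theta=-2\ln\sum_i\alpha_ie^{-g_i/2}$, and
$$g_i(x)=\|x\|^2+g_i(0)-2\langle v_i,x\rangle-x^\top A_ix.\tag{B.1}$$
Since $\Sigma_i\succeq I$, and $1-1/z\le\ln z$ for $z\geq1$,
$$0\preceq A_i\preceq I,\qquad\|A_i\|_F^2\le\operatorname{tr}A_i\le\ln\det\Sigma_i,\qquad\|v_i\|^2+\operatorname{tr}A_i\le g_i(0).\tag{B.2}$$

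By continuity and dominated convergence, $Z_r$ is a supremum over a countable set. Expectations of $\Delta$ may be read as outer expectations.

### B.1 Proof of Lemma 3.3

The Gibbs variational formula gives
$$\psi_\theta(x)=\min_\omega\Big\{\sum_i\omega_ig_i(x)+2\,\mathrm{KL}(\omega\|\alpha)\Big\},\tag{B.3}$$
where $\omega$ ranges over probability vectors. For fixed $\omega$, the expression in braces is a nonnegative constant plus the squared norm of the affine map $x\mapsto(\sqrt{\omega_i}\,\Sigma_i^{-1/2}(x-\mu_i))_i$. This map is 1-Lipschitz, so the square root of the expression is too. A minimum of 1-Lipschitz functions is 1-Lipschitz. For $\theta\in\mathcal A_r$, Cauchy–Schwarz now gives $\psi_\theta(x)\le(\sqrt{15s}+\|x\|)^2\le16t(x)$.

For the second part, let $V:=\max\{2s,\mathbb E_{\hat\rho}\|X\|^2\}$, and recall that $\mathbb E_\rho\|X\|^2\le s$. Any $\theta\in\mathcal S(\nu)$ has $\mathbb E_\nu\psi_\theta\le3V$. By the first part and Minkowski's inequality,
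$$\psi_\theta(0)\le(\sqrt{3V}+\sqrt V)^2\le7.5V.$$
If $V=2s$, it follows that $\Delta(\mathcal F)\le Z_r$.

Otherwise, both $\mathbb E_\rho\psi_\theta$ and $\mathbb E_{\hat\rho}\psi_\theta$ lie between $0$ and $(\sqrt{7.5}+1)^2V\le14V$. Also
$$V\le2\left(\mathbb E_{\hat\rho}\|X\|^2-\mathbb E_\rho\|X\|^2\right)\le2Z_r,$$
because $\|x\|^2$ is the deficit of $N(0,I)\in\mathcal A_r$. Hence $\Delta(\mathcal F)\le28Z_r$. ∎

Formula (B.3) also proves the claim about EM in Section 2. Given responsibilities $\omega(x)$, the M-step takes $\alpha=\mathbb E_{\hat\rho}\,\omega(X)$, the weighted means, and floored versions $\Sigma_i$ of the weighted covariances $\hat\Sigma_i$. Either way of flooring gives $\ln\det\Sigma_i+\operatorname{tr}(\Sigma_i^{-1}\hat\Sigma_i)\le2\operatorname{tr}\hat\Sigma_i$. Substituting $\omega(x)$ in (B.3),
$$\mathbb E_{\hat\rho}\psi_\theta\le2\sum_i\alpha_i\operatorname{tr}\hat\Sigma_i+2\sum_i\alpha_i\ln(1/\alpha_i)\le2\operatorname{Var}(\hat\rho)+2s.$$

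### B.2 Increments of the Deficit

For $\theta\in\mathcal A_r$, put $h_i:=g_i+2\ln(1/\alpha_i)$ and $R_i:=\sqrt{h_i(0)}$. By (B.2), one may write
$$v_i=R_i\beta_i,\qquad A_i=\min\{R_i,\sqrt r\}\,B_i,$$
where $\|\beta_i\|\le1$, $B_i\succeq0$ and $\|B_i\|_F\le1$. (If $R_i=0$, take $\beta_i=0$ and $B_i=0$.) Define
$$W(x):=t(x)\sqrt{\min\{t(x),r\}}.$$

**Lemma B.1.** For every $x$ there is a nondecreasing $\tau_x:[0,\infty)\to[0,W(x)]$ such that, for all $\theta,\theta'\in\mathcal A_r$ and with $t=t(x)$,
$$|\psi_\theta(x)-\psi_{\theta'}(x)|\le C\max_i\Big\{|\tau_x(R_i)-\tau_x(R_i')|+\sqrt t\,|\langle\beta_i-\beta_i',x\rangle|+\sqrt{\min\{t,r\}}\,|\langle B_i-B_i',xx^\top\rangle|\Big\}.$$

*Proof.* On the box $R\geq0$, $|y|\le\|x\|$, $0\le z\le\|x\|^2$, define
$$F(R,y,z):=\|x\|^2+R^2-2Ry-\min\left\{\|x\|^2,\ \min\{R,\sqrt r\}\,z\right\},\qquad\zeta:=\ln\left(1+ke^{8t-F/2}\right).$$
The point $(R_i,\langle\beta_i,x\rangle,x^\top B_ix)$ lies in the box. At this point $F=h_i(x)$, by (B.1) and $A_i\preceq I$. Let $\zeta_i$ be the value of $\zeta$ there. By Lemma 3.3,
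$$\frac1k\sum_ie^{\zeta_i}=1+e^{8t-\psi_\theta(x)/2}\geq2.$$
The logarithm of the left side is 1-Lipschitz in $(\zeta_i)_i$ for the maximum norm. The map $L\mapsto\ln(e^L-1)$ is 2-Lipschitz on $[\ln2,\infty)$. Therefore
$$|\psi_\theta(x)-\psi_{\theta'}(x)|\le4\max_i|\zeta_i-\zeta_i'|.\tag{B.4}$$

Throughout the box, $F\geq R^2-2R\|x\|\geq R^2/2-2\|x\|^2$. Since $\ln k+\|x\|^2\le t$,
$$\left|\frac{d\zeta}{dF}\right|\le\min\left\{1,e^{9t-R^2/4}\right\}\le e^{10-R/\sqrt t}.$$
To check the last step, let $u=R/\sqrt t$. It is trivial for $u\le10$. For $u>10$, use $t\geq1$ to get $t(9-u^2/4)\le9-u^2/4\le10-u$.

The function $\zeta$ is locally Lipschitz, and $Re^{-R/\sqrt t}\le\sqrt t$. Hence, almost everywhere along each coordinate line,
$$|\partial_y\zeta|\le C\sqrt t,\qquad|\partial_z\zeta|\le C\sqrt{\min\{t,r\}},\qquad|\partial_R\zeta|\le C\left(R+\sqrt t+t\,\mathbf 1[R\le\sqrt r]\right)e^{-R/\sqrt t}.$$
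Set
$$\tau_x(R):=\frac13\int_0^R\left(u+\sqrt t+t\,\mathbf 1[u\le\sqrt r]\right)e^{-u/\sqrt t}\,du\le\frac{2t+t\sqrt{\min\{t,r\}}}3\le W(x).$$
Changing one coordinate at a time and applying (B.4) finishes the proof. ∎

### B.3 Proofs of Lemma 3.4 and Theorem 3.2

*Proof of Lemma 3.4.* Fix points $x_1,\dots,x_n$, and let $S^2:=\sum_jW(x_j)^2$. By Lemma B.1, the Euclidean distance between $(\psi_\theta(x_j))_j$ and $(\psi_{\theta'}(x_j))_j$ is at most $C$ times a sum of three pseudometrics.

- The first, on $(R_i)_i$, is that of Lemma A.2.
- The second, on $(\beta_i)_i$, is that of Lemma A.1 with $y_j=\sqrt{t(x_j)}\,x_j$.
- The third, on $(B_i)_i$, is that of Lemma A.1 with $y_j=\sqrt{\min\{t(x_j),r\}}\,x_jx_j^\top$.

In the last two cases $\|y_j\|\le W(x_j)$. The set of vectors $(\psi_\theta(x_j))_j$ thus has $\gamma_2$ at most $C\sqrt\kappa S$. It contains $(\|x_j\|^2)_j$, whose norm is at most $S$. By (F1),
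$$\mathbb E_\xi\sup_{\theta\in\mathcal A_r}\Big|\sum_j\xi_j\psi_\theta(x_j)\Big|\le C\sqrt{\kappa\sum_jW(x_j)^2}.$$

Apply this to the sample points with $t\le T$. Symmetrization and Jensen's inequality then bound the expected uniform deviation of $\psi_\theta\mathbf 1[t\le T]$ by the first term of the lemma. The remainder $\psi_\theta\mathbf 1[t>T]$ lies between $0$ and $16t\,\mathbf 1[t>T]$, which gives the second term. ∎

*Proof of Theorem 3.2.* Let $a:=\kappa s/m$ and $b:=\kappa r/m$. By Lemma 3.3 with $r=d$, it suffices to prove, for every $r\geq1$,
$$\left(\mathbb EZ_r^{p/2}\right)^{2/p}\le C_p\,s\,\Phi_p(a,b).\tag{B.5}$$

First consider $\mathbb EZ_r$, and note that $\mathbb E t^{p/2}\le(2s)^{p/2}$. Taking $T=0$ in Lemma 3.4 gives $\mathbb EZ_r\le Cs$. For $T=2s\lambda$ with $\lambda>0$, and any $q\geq p/2$,
$$\mathbb E\,t\,\mathbf 1[t>T]\le2s\lambda^{1-p/2},\qquad\mathbb E\,t^q\,\mathbf 1[t\le T]\le(2s)^q\lambda^{q-p/2}.$$
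The other terms of $\Phi_p$ come from three bounds on $\min\{t,r\}$.

1. Use $\min\{t,r\}\le t$. For $p\le6$, this gives $\mathbb EZ_r\le Cs(\sqrt a\,\lambda^{(6-p)/4}+\lambda^{1-p/2})$. At $\lambda=a^{-2/(p+2)}$, the bound is $Cs\,a^{(p-2)/(p+2)}$. For $p>6$, use the case $p=6$.
2. Use $\min\{t,r\}\le r$. For $p\le4$, this gives $\mathbb EZ_r\le Cs(\sqrt b\,\lambda^{(4-p)/4}+\lambda^{1-p/2})$. At $\lambda=b^{-2/p}$, the bound is $Cs\,b^{(p-2)/p}$. For $p>4$, use the case $p=4$.
3. For $4<p<6$, use $\min\{t,r\}\le t^{(p-4)/2}r^{(6-p)/2}$ and $T=\infty$. This gives $\mathbb EZ_r\le Cs\,a^{(p-4)/4}b^{(6-p)/4}$.

Hence $\mathbb EZ_r\le Cs\,\Phi_p(a,b)$. By (F4) and the bracket $\psi_\theta\le16t$,
$$\left(\mathbb EZ_r^{p/2}\right)^{2/p}\le C_p\left(\mathbb EZ_r+s\,m^{2/p-1}\right).$$
Since $a,b\geq1/m$, every term of $\Phi_p(a,b)$ is at least $m^{2/p-1}$. This proves (B.5). ∎

## C Deferred Material from Section 4

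*Proof of Proposition 4.1.* With a shared covariance $\Sigma$, (B.2) gives $\|A_i\|_F^2\le\ln\det\Sigma\le\psi_\theta(0)$. In the second case, $A_i$ has rank at most $r$ and eigenvalues in $[0,1]$. In both cases, every $\theta\in\mathcal F$ with $\psi_\theta(0)\le15s$ lies in $\mathcal A_r$. Combine Lemma 3.3 with (B.5), keeping the term of $\Phi_p$ that involves only $b$. ∎

## D Deferred Material from Section 5

Take $\sigma=1$. The distributions below are not centered. They satisfy $(\mathbb E\|X\|^p)^{2/p}\le s/4$, which implies order-$p$ scale $s$.

### D.1 Proof of Theorem 5.1

**The distribution.** Fix $\lambda\geq1$, to be chosen last, and set
$$u:=\frac{\lambda s}{40},\qquad P:=\frac{\lambda^{-p/2}}2,\qquad\ell:=\left\lfloor\min\left\{\frac u{16},\frac d2\right\}\right\rfloor,\qquad N:=(k-1)\ell.$$
Then $2\ln k\le u/16$ and $N\geq ck\min\{\lambda s,d\}$.

Choose unit vectors $z_1,\dots,z_{k-1}$, orthogonal to $e_1,\dots,e_\ell$, with pairwise distances at least 1. Normalized random sign vectors work with positive probability: by Hoeffding's inequality, each pair fails with probability at most $e^{-(d-\ell)/8}\le k^{-2}$.

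Let $\rho$ put mass $1-P$ at the origin, and mass $w:=P/N$ at each point
$$x_{ij}:=\sqrt u\,(3z_i+e_j),\qquad i\le k-1,\ j\le\ell.$$
Then $(\mathbb E\|X\|^p)^{2/p}=10uP^{2/p}\le s/4$.

**The mixtures.** For $\xi\in\{0,1\}^N$, take equal weights on $N(0,I)$ and the $k-1$ Gaussians
$$N\Big(3\sqrt u\,z_i,\ I+\sum_j\xi_{ij}e_je_j^\top\Big).$$
At any point, the deficit $\psi_\xi$ exceeds the smallest squared Mahalanobis distance by an amount between $0$ and $\ell\ln2+2\ln k\le u/8$. At $x_{ij}$, this squared distance is $u(1-\xi_{ij}/2)$ for component $i$, and at least $9u$ for the others. Thus
$$0\le\psi_\xi(x_{ij})-u(1-\xi_{ij}/2)\le u/8,\qquad0\le\psi_\xi(0)\le2\ln k\le u/8.$$
In particular $\mathbb E_\rho\psi_\xi\le2\ln k+9Pu/8\le2s$, so all these mixtures lie in $\mathcal F\cap\mathcal S(\rho)$.

**The deviation.** Let $\delta_{ij}:=\hat\rho(\{x_{ij}\})-w$. The corresponding difference at the origin has absolute value at most $\sum|\delta_{ij}|$. Put $\xi_{ij}=\mathbf 1[\delta_{ij}<0]$ and $\xi'=1-\xi$. Then
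$$2\Delta(\mathcal F)\geq(\mathbb E_{\hat\rho}-\mathbb E_\rho)(\psi_\xi-\psi_{\xi'})\geq\left(\frac u2-\frac u8-\frac u8\right)\sum_{i,j}|\delta_{ij}|.$$

A centered binomial variable $Y$ with variance $v$ has $\mathbb EY^4\le v+3v^2$. Hölder's inequality therefore gives $\mathbb E|Y|\geq v^{3/2}(\mathbb EY^4)^{-1/2}\geq\frac12\min\{v,\sqrt v\}$. Here $v=mw(1-w)\geq mw/2$. With $a:=ks/m$ and $b:=kd/m$, it follows that
$$\mathbb E\Delta(\mathcal F)\geq cu\min\left\{P,\sqrt{PN/m}\right\}\geq cs\min\left\{\lambda^{1-p/2},\ \sqrt a\,\lambda^{(6-p)/4},\ \sqrt b\,\lambda^{(4-p)/4}\right\}.$$

**The choice of $\lambda$.** It remains to make all three terms at least $\Phi:=\Phi_p(a,b)\le1$.

- For $p\geq6$, take $\lambda=1$.
- For $p\le4$, take $\lambda=\Phi^{-2/(p-2)}$. The first term equals $\Phi$. The other two requirements reduce to $a^{(p-2)/(p+2)}\geq\Phi$ and $b^{(p-2)/p}\geq\Phi$.
- For $4<p<6$, take $\lambda=1$ if $\Phi\le\sqrt a$. Otherwise take $\lambda=(\Phi/\sqrt a)^{4/(6-p)}$, so that the second term equals $\Phi$. The other two requirements reduce to $a^{(p-2)/(p+2)}\geq\Phi$ and $a^{(p-4)/4}b^{(6-p)/4}\geq\Phi$.

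Each of these requirements holds by the definition of $\Phi_p$. ∎

### D.2 Proof of Theorem 5.2

The following lemma limits the number of orthogonal outliers that a mixture can memorize.

**Lemma D.1.** Let $\mathcal X$ be a set of mutually orthogonal points of squared norm $u$. For every $\theta\in\mathcal G$ there is $J\subseteq\mathcal X$ with $|J|\le2ku$ and
$$\sum_{x\in\mathcal X\setminus J}(u-\psi_\theta(x))_+\le2ku.$$

*Proof.* Since $\psi_\theta\geq\min_ig_i$, it suffices to treat one component with both bounds equal to $2u$, and then take the union of the exceptional sets. Put $H:=g_i(0)$. By (B.1),
$$u-g_i(x)=2\langle v_i,x\rangle+x^\top A_ix-H\qquad\text{for }x\in\mathcal X.$$
If $H=0$, this vanishes by (B.2). Otherwise $\sum_xx^\top A_ix\le u\operatorname{tr}A_i\le uH$, so at most $2u$ points have $x^\top A_ix>H/2$. At every other point,
$$u-g_i(x)\le2\langle v_i,x\rangle-H/2\le2\langle v_i,x\rangle^2/H.$$
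These bounds sum to at most $2u\|v_i\|^2/H\le2u$. ∎

*Proof of Theorem 5.2.* Let $a:=ks/m$. Take $\lambda:=\max\{1,a^{-2/(p+2)}\}$ if $p<6$, and $\lambda:=1$ otherwise. Set
$$u:=\frac{\lambda s}4,\qquad P:=\frac{\lambda^{-p/2}}2,\qquad N:=\lceil2ku\rceil,\qquad w:=\frac P{2N},\qquad\eta:=10^{-5}\min\left\{1,\frac1{\sqrt{mw}}\right\}.$$
The assumptions give $u\geq5\cdot10^4$, $2\ln(k/P)\le u/8$, and $2N\le6ku\le d$.

Arrange $2N$ coordinate vectors, scaled by $\sqrt u$, into pairs $x_j^\pm$. Call these points the outliers. For $\xi\in[-1,1]^N$, let $\rho_\xi$ put mass $1-P$ at the origin and mass $w(1\pm\eta\xi_j)$ at $x_j^\pm$. Then $(\mathbb E\|X\|^p)^{2/p}\le s/4$. Write
$$L_\xi(\theta):=\mathbb E_{\rho_\xi}\psi_\theta,\qquad\mathrm{OPT}(\xi):=\inf_{\theta\in\mathcal G}L_\xi(\theta).$$

**Step 1: the optimum is Lipschitz in $\xi$.** The Gaussian $N(0,I)$ has $L_\xi=Pu$. Any $\theta$ doing at least as well has $\psi_\theta(0)\le u$, so every infimum may be restricted to such $\theta$. By the first part of Lemma 3.3, they satisfy $0\le\psi_\theta\le4u$ at the outliers. Hence
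$$\mathrm{OPT}(\xi)\geq\mathrm{OPT}(0)-4uw\eta\|\xi\|_1.\tag{D.1}$$

**Step 2: good mixtures memorize many outliers.** Give $N(0,I)$ weight $1-P$, and add $k-1$ centered components of weight $P/(k-1)$. Assign each of these its own group of $\lfloor u/8\rfloor$ outliers, with variance 2 along them and 1 elsewhere.

The deficit is at most $4P$ at the origin and at most $u+2$ at every outlier. At each of the at least $ku/32$ assigned outliers, it is at most
$$u/2+(u/8)\ln2+2\ln(k/P)\le3u/4.$$
Using $P\le6kuw$ and the lower bound on $u$,
$$\mathrm{OPT}(0)\le Pu+6P-wku^2/128<Pu-wku^2/200.$$
Write $G_\theta:=u-\psi_\theta$ on the outliers, so that $L_0(\theta)\geq Pu-w\sum_xG_\theta(x)$. Every $\theta$ with $L_0(\theta)$ close enough to $\mathrm{OPT}(0)$ thus has $\sum_xG_\theta(x)\geq ku^2/200$.

**Step 3: knowing $\xi$ helps.** Take such a $\theta$, and enlarge the set $J$ of Lemma D.1 to exactly $N$ outliers. Then
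$$\sum_{x\in J}G_\theta(x)-\sum_{x\notin J}G_\theta(x)\geq\frac{ku^2}{200}-4ku\geq\frac{ku^2}{400}.$$
Given $\xi\in\{\pm1\}^N$, permute the coordinates so that $J$ is carried onto the $N$ outliers of mass $w(1+\eta)$. The permutation preserves $\mathcal G$ and $\rho_0$. The permuted mixture $\theta'$ therefore has $L_\xi(\theta')\le L_0(\theta)-w\eta ku^2/400$. Letting $L_0(\theta)$ tend to $\mathrm{OPT}(0)$,
$$\mathrm{OPT}(\xi)\le\mathrm{OPT}(0)-w\eta ku^2/400\qquad\text{for all }\xi\in\{\pm1\}^N.\tag{D.2}$$

**Step 4: the sample says little about $\xi$.** Draw $\xi$ uniformly from $\{\pm1\}^N$, and let $\bar\xi$ be its conditional mean given the sample. Two sign vectors differing in one coordinate give distributions with KL divergence
$$2w\eta\ln\frac{1+\eta}{1-\eta}\le6w\eta^2.$$
The quantity $\mathbb E|\bar\xi_j|$ equals the total variation distance between the laws of the sample given $\xi_j=1$ and given $\xi_j=-1$. By convexity and Pinsker's inequality, it is at most $\eta\sqrt{3mw}\le\sqrt3\cdot10^{-5}$.

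The loss $L_\xi$ is affine in $\xi$, and $\hat\theta$ is independent of $\xi$ given the sample. Hence
$$\mathbb EL_\xi(\hat\theta)=\mathbb EL_{\bar\xi}(\hat\theta)\geq\mathbb E\,\mathrm{OPT}(\bar\xi).$$
Combining this with (D.1), (D.2) and $N\le3ku$,
$$\mathbb E\left[L_\xi(\hat\theta)-\mathrm{OPT}(\xi)\right]\geq w\eta ku^2\left(\frac1{400}-12\sqrt3\cdot10^{-5}\right)\geq c\,Pu\,\eta.$$

Finally, $Pu=s\lambda^{1-p/2}/8$ and $mw\le\lambda^{-1-p/2}/a$. The last bound is therefore at least
$$c\,s\min\left\{\lambda^{1-p/2},\ \sqrt a\,\lambda^{(6-p)/4}\right\},$$
which is the claimed rate by the choice of $\lambda$. Some $\xi\in\{\pm1\}^N$ attains at least the average, and $\rho_\xi$ is the required distribution. ∎
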